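# Edge Ranks That Force Perfect Markovian Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, for every undirected graph, which variable sizes and edge ranks guarantee that a distribution has no independence relations besides those given by vertex separation. For strictly positive discrete distributions, the guarantee holds exactly when the graph is a forest and the ranks satisfy one linear inequality for each path. For jointly normal vectors, it holds exactly when every connected induced subgraph has a dominant spanning tree. This condition admits graphs with arbitrarily many cycles and can be checked in polynomial time. The theorem of Becker, Geiger and Meek on binary and normal trees is the sufficiency part in dimension one. We also extend their theorem to arbitrary state spaces and to distributions that are not strictly positive.

## 1 Introduction

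An undirected graphical model describes a distribution by a graph whose separation statements are valid conditional independence statements (Pearl, 1988; Lauritzen, 1996). The distribution may satisfy further independence statements that the graph does not show. When it satisfies none, the graph is called a *perfect* representation and the distribution is called *faithful*. Methods that learn a graph from independence tests commonly assume this property (Spirtes, Glymour and Scheines, 2000).

Becker, Geiger and Meek (2000) showed that the assumption is sometimes unnecessary: a Markov tree is always perfect when the distribution is strictly positive and the variables are either binary or jointly normal scalars. Outside this setting two things can go wrong. Dependence can die out along a single path, as it may when the middle variable of a chain has three values. Dependence carried by different paths can also cancel.

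In this paper we find exactly when the sizes of the variables and the ranks of their interactions exclude both failures. We give necessary and sufficient conditions on all undirected graphs, for discrete variables with any finite numbers of values and for normal vectors of any dimensions. The two classes obey the same condition on trees and differ on graphs with cycles. A cycle always permits a discrete counterexample, whereas normal vectors can be forced to be faithful to a graph with many cycles. For trees we also give a sufficient condition that applies to arbitrary state spaces and allows zero probabilities.

Perfectness has been established under several other hypotheses. Malouche and Rajaratnam (2011) proved the analogue of the tree theorem for normal covariance graphs, and Malouche, Rajaratnam and Rolfs (2013) related the two results by duality. Sadeghi (2017) studied axiomatic characterizations of faithfulness. Slawski and Hein (2015) proved faithfulness for normal distributions whose concentration matrix is an M-matrix. Fallat et al. (2017) proved it for totally positive (MTP₂) distributions that satisfy the intersection property. After changes of sign, their theorem covers both cases of the tree theorem. Our conditions involve no signs or orderings, and they cover distributions that are not totally positive under any ordering of the values. Finally, Sullivant, Talaska and Draisma (2010) determined the generic rank of a covariance block in a normal graphical model. We use their theorem in one construction, although our question concerns all parameter values.

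## 2 Preliminaries

Lowercase letters denote variables and the corresponding vertices, capital letters denote sets of variables, and boldface denotes values. We write $A\perp_P B\mid C$ for conditional independence in $P$, and $A\perp_G B\mid C$ when every path of $G$ from $A$ to $B$ meets $C$. The graph $G$ is a *perfect representation* of $P$ if the two relations agree on all disjoint $A,B,C$.

We mainly consider two classes of distributions on a finite set $V$ of variables. In each class, a variable $v$ has a *dimension* $d(v)\ge1$ and a pair of variables has a *rank* $r(uv)$.

- **Discrete class:** Each $v$ takes $d(v)+1$ values and $P$ is strictly positive. The number $r(uv)+1$ is the largest rank of the conditional probability table of $(u,v)$, over all values of the remaining variables.

- **Normal class:** Each $v$ is a vector with $d(v)$ coordinates, and $P$ is jointly normal with a positive definite concentration (inverse covariance) matrix $K$. The number $r(uv)$ is the rank of the block $K_{uv}$.

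In both classes, $r(uv)=0$ means that $u$ and $v$ are independent given the remaining variables. The pairs of positive rank are the edges of the *Markov network* $G$ of $P$. We call $(G,d,r)$ the *profile* of $P$.

Every triple with $1\le r(uv)\le\min(d(u),d(v))$ on the edges occurs as a profile in both classes. In the discrete class, normalize a product of positive edge matrices of ranks $r(uv)+1$. In the normal class, take blocks of the prescribed ranks and a large diagonal. A profile *forces perfectness* in a class if $G$ is a perfect representation of every distribution in the class with that profile.

We use two known results.

**Theorem 1 (Pearl and Paz, 1987; Pearl, 1988)** *If $P$ belongs to either class and $G$ is its Markov network, then $A\perp_G B\mid C$ implies $A\perp_P B\mid C$.*

Hence $G$ is perfect if and only if $x\perp_P y\mid Z$ fails whenever $x$ and $y$ are joined by a path that avoids $Z$.

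**Theorem 2 (Sullivant, Talaska and Draisma, 2010)** *Let $A$ and $B$ be disjoint vertex sets of a graph $F$. Consider the positive definite matrices $K$, with one row for each vertex, such that $K_{ij}=0$ for distinct nonadjacent $i,j$. On a dense open set of these matrices, the rank of $(K^{-1})_{AB}$ equals the largest number of vertex-disjoint paths from $A$ to $B$.*

The original statement uses the smallest size of a set that meets all such paths. The two numbers agree by Menger's theorem.

Our conditions are stated with the following notions.

- **Width:** A path $\pi=v_0,\dots,v_k$ with $k\ge1$ and edges $e_i=v_{i-1}v_i$ has width
$$w(\pi)=\sum_{i=1}^{k}r(e_i)-\sum_{i=1}^{k-1}d(v_i).\tag{1}$$
Extending a path never increases its width. In particular, $w(\pi)\le r(e_i)$ for every $i$.

- **Load:** Let $T$ be a spanning tree of a connected graph $H$. A *chord* is an edge of $H$ outside $T$, and its *span* is the path of $T$ between its ends. A chord *crosses* a path $\pi$ of $T$ if its span shares an edge with $\pi$. The load $\ell(\pi)$ is the sum of the ranks of the chords that cross $\pi$.

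- **Dominance:** The tree $T$ is dominant in $H$ if
$$w(\pi)>\ell(\pi)\quad\text{for every path }\pi\text{ of }T\text{ with at least one edge}.\tag{2}$$

On trees we also allow variables with values in arbitrary standard Borel spaces. Let $\mu$ be the product of the marginals $P_v$. We say that $P$ *factors according to a tree* $T$ if each edge marginal has a density $p_{uv}$ with respect to $P_u\times P_v$, and $P$ has density $\prod_{uv\in T}p_{uv}$ with respect to $\mu$. Factorization implies that separation in $T$ entails independence (Lauritzen, 1996). The marginal on a subtree factors according to that subtree. For such distributions we use three more notions.

- **Dependence rank:** The number $\rho(u,v)+1$ is the rank, possibly infinite, of the bilinear form $E[f(u)g(v)]$ on bounded measurable functions. Thus $\rho(u,v)=0$ exactly when $u$ and $v$ are independent.

- **Defect:** The number $\delta(u\to v)$ is the dimension of $\{f\in L^1(P_u):E[f(u)\mid v]=0\}$. Zero defect is a form of completeness (Lehmann and Scheffé, 1950).

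- **Anchoring:** $P$ is anchored if, for every ordered pair $u,v$ of adjacent variables, the set of values $\mathbf v$ for which $p_{uv}(\cdot,\mathbf v)>0$ almost everywhere has positive probability.

Strict positivity implies anchoring. For finite variables, anchoring asks only that each edge table have one row and one column without zeros.

## 3 New properties of conditional dependence

We first prove two lower bounds on the rank of conditional dependence, one for arbitrary variables on a tree and one for normal vectors on any graph. We then construct the counterexamples that make the resulting conditions necessary.

**Theorem 3** *Let $P$ be anchored and factor according to a tree. Let $v_0,\dots,v_k$ be a path that avoids $Z$, let $1\le m\le k$, and suppose that*
$$\Delta_m=\sum_{0<i<m}\delta(v_i\to v_{i-1})+\sum_{m\le i<k}\delta(v_i\to v_{i+1})$$
*is finite. Then, for a set of values $\mathbf Z$ of positive probability, the conditional distribution $Q=P(\cdot\mid\mathbf Z)$ satisfies*
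$$\rho_Q(v_0,v_k)\ge\rho_P(v_{m-1},v_m)-\Delta_m.\tag{3}$$

**Proof:** We first find values of $Z$ that reweight the path by positive functions. Deleting the vertices of the path leaves a collection of branches. Each branch $B$ is attached to the path by one edge $v_ib$. Let $q_B$ be the marginal density of $B$, and put
$$g_B(\mathbf v_i,\mathbf Z_B)=\int p_{v_ib}\,q_B\,d\mu_{B\setminus Z},\qquad Z_B=Z\cap B.$$
Let $A$ be the set of values $\mathbf b$ for which $p_{v_ib}(\cdot,\mathbf b)>0$ almost everywhere. The function $\int 1_A(b)\,q_B\,d\mu_{B\setminus Z}$ of $\mathbf Z_B$ has integral $P(b\in A)>0$, so it is positive on a set $S_B$ of positive measure. By Fubini's theorem, $g_B(\cdot,\mathbf Z_B)>0$ almost everywhere for each $\mathbf Z_B\in S_B$.

Let $h_i$ be the product of the functions $g_B$ over the branches attached at $v_i$. For fixed $\mathbf Z$ it is a function of $v_i$. The density of $Z$ is $E[h_0\cdots h_k]$, where the expectation is over the marginal of $P$ on the path. This density is positive on $S=\prod_BS_B$, so $P(Z\in S)>0$.

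Each $g_B$ integrates to one over $\mathbf Z_B$. After removing a null set from $S$, we may therefore assume that the product of any subset of the $h_i$ has finite expectation. Fix $\mathbf Z\in S$. On the path, $Q$ has density proportional to $h_0\cdots h_k$ with respect to $P$. It is thus a Markov chain with the same null sets as $P$.

Next we compare $P$ and $Q$ on an edge, say $u=v_i$ and $v=v_{i+1}$. The density of $Q_{uv}$ with respect to $P_{uv}$ is $\alpha(u)\beta(v)$, where
$$\alpha=E[h_0\cdots h_i\mid u],\qquad \beta\propto E[h_{i+1}\cdots h_k\mid v].$$
Both functions are positive and integrable. For bounded $f$,
$$E_Q[f(u)\mid v]=E[\alpha f\mid v]\big/E[\alpha\mid v].$$
Since $f\mapsto\alpha f$ is injective, the bounded $f$ with $E_Q[f(u)\mid v]=0$ form a space of dimension at most $\delta(u\to v)$. The same holds with $u$ and $v$ exchanged.

Moreover, $\rho_Q(u,v)\ge\rho_P(u,v)$. Indeed, suppose bounded functions $f_s,g_t$ give a nonsingular matrix $(E[f_s(u)g_t(v)])$. The functions $f_s1_{\{\alpha>\varepsilon\}}/\alpha$ and $g_t1_{\{\beta>\varepsilon\}}/\beta$ are bounded, and their matrix under $Q$ converges to this matrix as $\varepsilon\to0$.

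Finally, let $x,u,v$ occur in this order along the path, in either direction, with $u$ adjacent to $v$. The functions $E_Q[f(x)\mid u]$, for bounded $f$, are bounded and form a space of dimension $\rho_Q(x,u)+1$. By the Markov property, $E_Q[\,\cdot\mid v]$ maps this space onto the corresponding space for $x$ and $v$. Therefore
$$\rho_Q(x,v)\ge\rho_Q(x,u)-\delta(u\to v).$$
Start with the pair $v_{m-1},v_m$. Apply this inequality repeatedly to move the second member to $v_k$, and then the first member to $v_0$. This gives Eq. 3. $\square$

**Theorem 4** *Let $K$ be the concentration matrix of a normal distribution with a connected Markov network $H$. Let $T$ be any spanning tree of $H$, and let $\pi$ be the path of $T$ between distinct vertices $x$ and $y$. Then*
$$\operatorname{rank}\,(K^{-1})_{xy}\ge w(\pi)-\ell(\pi).\tag{4}$$

**Proof:** Write $\pi=v_0,\dots,v_k$ with $v_0=x$ and $v_k=y$. Let $V_i$ be the component containing $v_i$ after the edges of $\pi$ are deleted from $T$. The chords that cross $\pi$ are exactly those joining two different sets $V_i$.

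Let $N$ be the space of block vectors $\xi$ with $\xi_x=0$ and $(K\xi)_v=0$ for all $v\ne y$. The map $\xi\mapsto(K\xi)_y$ is an isomorphism from $N$ onto the kernel of $(K^{-1})_{xy}$. Hence
$$\dim N=d(y)-\operatorname{rank}(K^{-1})_{xy}.$$
Impose the following further conditions on $\xi\in N$.

1. $K_{ab}\xi_b=0$ for every chord $ab$ with $a\in V_i$, $b\in V_j$ and $i<j$.
2. $\xi_{v_i}$ is orthogonal to the kernel of $K_{v_{i-1}v_i}$, for $1\le i\le k$.

The number of independent linear equations imposed is at most
$$\ell(\pi)+\sum_{i=1}^k\bigl(d(v_i)-r(e_i)\bigr)=\ell(\pi)+d(y)-w(\pi).$$
So Eq. 4 follows once we show that these conditions force $\xi=0$.

Suppose $\xi$ vanishes at $v_i$ and on $V_0,\dots,V_{i-1}$, as it does for $i=0$. Put $W=V_i\setminus\{v_i\}$, and note that $y\notin W$. By condition 1, the equations $(K\xi)_W=0$ reduce to $K_{WW}\xi_W=0$. Since $K_{WW}$ is positive definite, $\xi$ vanishes on $V_i$. If $i<k$, the equation $(K\xi)_{v_i}=0$ now reduces to $K_{v_iv_{i+1}}\xi_{v_{i+1}}=0$, and condition 2 gives $\xi_{v_{i+1}}=0$. By induction, $\xi=0$. $\square$

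**Theorem 5** *Suppose $G$ contains a cycle or a path of width at most zero. Then some distribution in the discrete class has profile $(G,d,r)$ and makes two variables in the same component of $G$ marginally independent.*

**Proof:** If $P$ is proportional to a product of positive edge matrices $\psi_e$, then the conditional table of an edge $e$ is $\psi_e$ with its rows and columns rescaled. The conditional table of a nonadjacent pair has rank one. So $P$ has the required profile whenever each $\psi_e$ has rank $r(e)+1$.

Suppose first that $G$ is a forest and $w(\pi)\le0$, where $\pi=v_0,\dots,v_k$. We choose $d(u)\times d(v)$ matrices $M_{uv}=M_{vu}^{\top}$ of rank $r(uv)$ whose product along $\pi$ is zero. If the product of the first $i$ matrices has rank $t$, choose the next one so that its left kernel contains, or is contained in, the row space of that product. The new product has rank $\max(0,t-d(v_i)+r(e_{i+1}))$. The full product therefore has rank $\max(0,w(\pi))=0$.

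Let $\phi_v$ be a vector of $d(v)$ functions of $v$ with mean zero and identity covariance under the uniform distribution. For small $\varepsilon>0$, the matrix
$$\psi_{uv}=1+\varepsilon\,\phi_u^{\top}M_{uv}\phi_v$$
is positive and has rank $r(uv)+1$. Summing out the other variables shows that the table of $(v_0,v_k)$ is proportional to
$$1+\varepsilon^k\phi_{v_0}^{\top}M_{v_0v_1}\cdots M_{v_{k-1}v_k}\phi_{v_k}=1.$$
Thus $v_0$ and $v_k$ are independent.

Now suppose $G$ has a cycle. Among the edges that lie on cycles, let $xy$ have the largest rank, and put $m=r(xy)+1$. Number the values of each $v$ by $1,\dots,d(v)+1$. For every other edge $e=uv$, let
$$\psi_e=L_{e,u}L_{e,v}^{\top},$$
where $L_{e,u}$ is a nonnegative matrix with $d(u)+1$ rows and $r(e)+1$ columns. We impose one constraint: if $e$ contains $x$ and lies on a cycle of $G$, then all rows of $L_{e,x}$ from the $m$th onward are equal.

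Let $M(i,j)$ be the sum of $\prod_{e\ne xy}\psi_e$ over all configurations with $x=i$ and $y=j$. An edge at $x$ that lies on no cycle cuts off a part of $G$ not containing $y$, and summing over that part gives a factor that depends only on $i$. Hence, when $M$ is positive, its rows from the $m$th onward are proportional. The matrix $R(i,j)=1/M(i,j)$ then has rank at most $m$.

We show that rank $m$ is attained. Take a path $\gamma$ from $x$ to $y$ that avoids the edge $xy$, and choose the factors as follows.

- On the first edge of $\gamma$, row $i$ of $L_{e,x}$ is $(\min(i,m),1,0,\dots,0)$.
- On the last edge of $\gamma$, row $j$ of $L_{e,y}$ is $(1,j,0,\dots,0)$.
- Every other factor on $\gamma$ has ones in positions $(1,1)$ and $(2,2)$ and zeros elsewhere.
- Every factor on an edge outside $\gamma$ consists of ones.

Then $M(i,j)$ is a positive constant times $\min(i,m)+j$. The leading $m\times m$ block of $R$ is a multiple of the Cauchy matrix $(1/(i+j))$, which is nonsingular.

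Perturb the factors slightly, respecting the constraint, so that all of them are strictly positive and have full column rank. This is possible because the constrained factors have at most $m$ columns, by the choice of $xy$. Each $\psi_e$ now has rank $r(e)+1$, and $R$ still has rank $m$. Set $\psi_{xy}=R$. The resulting distribution has the required profile, and its table of $(x,y)$ is proportional to $R(i,j)M(i,j)=1$. $\square$

**Theorem 6** *Let $(H,d,r)$ be a profile such that $H$ is connected and has no dominant spanning tree. Then some normal distribution with this profile makes two distinct variables marginally independent.*

**Proof:** Let $T$ be a spanning tree of $H$ of maximum total rank. We distinguish two cases.

*Case 1: $\ell(f)\le r(f)$ for every edge $f$ of $T$.*

Since $T$ is not dominant, it has a path $\pi=v_0,\dots,v_k$ with $w(\pi)\le\ell(\pi)$. Put $x=v_0$ and $y=v_k$. We build the distribution from independent scalar networks, which we call colors. Each vertex $v$ receives a set $C(v)$ of $d(v)$ colors. Each edge $uv$ receives a set $C(uv)\subseteq C(u)\cap C(v)$ of $r(uv)$ colors.

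Root $T$ at $x$, choose $C(x)$, and process the vertices with parents before children. At a vertex $v$, do the following.

1. For each chord $e$ whose span has $v$ as its vertex nearest the root, choose $C(e)\subseteq C(v)$.
2. For each tree edge $f$ from $v$ to a child $v'$, choose $C(f)\subseteq C(v)$ so that it includes $C(e)$ for every chord $e$ that crosses $f$.
3. Let $C(v')$ consist of $C(f)$ and $d(v')-r(f)$ colors not used before.

These steps can always be carried out. A chord that crosses $f$ either was just colored from $C(v)$ or also crosses the edge from $v$ to its parent. In both cases its colors lie in $C(v)$. The chords that cross $f$ need at most $\ell(f)\le r(f)\le d(v)$ colors in total.

Along $\pi$ we make particular choices. Call a color of $C(x)$ *live at $v_i$* if it lies on all of $e_1,\dots,e_i$ and on no chord that crosses one of these edges. Let $\lambda_i$ be the number of such colors, so that $\lambda_0=d(x)$.

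For $i<k$, consider the chords that cross $e_{i+1}$ and no earlier edge of $\pi$, and let $\ell_i$ be their total rank. They are colored at $v_i$. Choose their colors to cover $\min(\lambda_i,\ell_i)$ live colors. None of the remaining live colors is required in $C(e_{i+1})$. In step 2, put as many of them as possible among the $d(v_i)-r(e_{i+1})$ colors omitted from $C(e_{i+1})$. Then
$$\lambda_{i+1}=\max\bigl(0,\ \lambda_i-\ell_i-d(v_i)+r(e_{i+1})\bigr).$$
Since $\sum_i\ell_i=\ell(\pi)$, we obtain $\lambda_k=\max(0,w(\pi)-\ell(\pi))=0$.

Let $H_c$ be the graph of the vertices and edges with color $c$. Its tree edges form a spanning tree of $H_c$, and they include the span of each of its chords. Suppose $H_c$ contains both $x$ and $y$. Then it contains $\pi$. Since $c$ is not live at $y$, some chord of $H_c$ crosses an edge $g$ of $\pi$. So $H_c-g$ is connected.

Let $n$ be the number of vertices of $H$. Define a symmetric matrix $A$ on the vertices of $H_c$ with entry $-t/n$ on $g$, entry $1/n$ on the other edges of $\pi$, entry $\eta$ on the remaining edges of $H_c$, and zeros elsewhere. For $0\le t\le1$ and $0\le\eta\le1/n$, the matrix $I-A$ is positive definite and has inverse $\sum_{j\ge0}A^j$.

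At $t=1$ and $\eta=0$, the $(x,y)$ entry of this inverse is negative, because every walk from $x$ to $y$ in $\pi$ uses $g$ an odd number of times. Fix a small $\eta>0$ for which it is still negative. At $t=0$ the entry is positive, because $H_c-g$ is connected. So it vanishes for some $t\in(0,1)$. Use this $I-A$ as the concentration matrix of color $c$. For a color missing from $x$ or $y$, use any positive definite matrix whose graph is $H_c$.

Take the colors to be mutually independent, and let $v$ be the vector of its $d(v)$ colored coordinates. The block $K_{uv}$ of an edge has $r(uv)$ nonzero entries, in distinct rows and columns, so the profile is correct. Every coordinate of $x$ is uncorrelated with every coordinate of $y$.

*Case 2: some edge of $T$ has load greater than its rank.*

Give each chord $e$ the weight $r'(e)=r(e)$, and let $\ell'$ denote loads computed with these weights. Lower one positive weight by one at a time, and stop as soon as $\ell'(g)\le r(g)$ for all edges $g$ of $T$. The last step leaves some tree edge $f=xy$ with $\ell'(f)=r(f)$. We shall make the rest of $H$ produce an interaction of rank exactly $r(f)$ between $x$ and $y$, and then use $f$ to cancel it.

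A *lift* is a graph on the coordinates $(v,i)$, $1\le i\le d(v)$, of the following form. For every edge $uv$ of $H-f$, the edges between the coordinates of $u$ and those of $v$ form a bipartite graph whose largest matching has size $r(uv)$. There are no other edges. Let $\nu$ be the largest number of vertex-disjoint paths in the lift from the coordinates of $x$ to those of $y$.

There is a lift with $\nu\le r(f)$. For each edge $uv\ne f$, join $(u,i)$ to $(v,i)$ for all $i\le r(uv)$. A path in this lift keeps its index $i$. To pass from $x$ to $y$ it must use a chord that crosses $f$. Such a chord has rank at most $r(f)$, by the maximality of $T$, so $i\le r(f)$.

There is also a lift with $\nu\ge r(f)$. For each chord $e$ that crosses $f$, the chord and its span with $f$ removed form a path from $x$ to $y$. Take $r'(e)$ copies of this path, giving $r(f)$ paths in all. Each edge $g$ is used at most $r(g)$ times. Every one of these paths through a vertex $v\ne x,y$ uses the tree edge from $v$ toward $f$, so at most $d(v)$ of them pass through $v$. The same bound holds at $x$ and $y$. We can therefore give the paths distinct coordinates at every vertex. Over each edge $g\ne f$ they form a matching, which we extend to one of size $r(g)$.

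We can pass from the first lift to the second through lifts, adding or deleting one edge at a time. To see this, consider an edge $uv$. Let $M$ match a set $A$ of coordinates of $u$ with a set $B$ of coordinates of $v$, and let $M'$ match $A'$ with $B'$, all four sets having size $r(uv)$. Choose a matching $M''$ of $A$ with $B'$, and move through
$$M,\quad M\cup M'',\quad M'',\quad M''\cup M',\quad M'.$$
Each intermediate graph contains a matching of size $r(uv)$ and has $A$ or $B'$ as a vertex cover. Each step changes $\nu$ by at most one. Hence some lift has $\nu=r(f)$.

Choose a generic positive definite matrix $K$ on this lift. For $uv\ne f$, the block $K_{uv}$ has rank $r(uv)$, since the generic rank of a matrix with a given support is the size of a largest matching in that support. By Theorem 2, $(K^{-1})_{xy}$ has rank $r(f)$.

Let $S$ be the Schur complement of $K$ on the coordinates of $x$ and $y$. Since
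$$(K^{-1})_{xy}=-S_{xx}^{-1}S_{xy}(K^{-1})_{yy},$$
the block $S_{xy}$ also has rank $r(f)$. Replace the zero block $K_{xy}$ by $-S_{xy}$, and $K_{yx}$ by its transpose. The Schur complement becomes $\operatorname{diag}(S_{xx},S_{yy})$. The new matrix is therefore positive definite, has profile $(H,d,r)$, and makes $x$ and $y$ independent. $\square$

## 4 Perfect Markovian networks

The bounds and the constructions together give our main result.

**Theorem 7** *Let $(G,d,r)$ be any profile.*

*(a) It forces perfectness in the discrete class if and only if $G$ is a forest in which every path has positive width.*

*(b) It forces perfectness in the normal class if and only if every connected induced subgraph of $G$ has a dominant spanning tree.*

**Proof:** For (a), necessity is Theorem 5. Conversely, let $G$ be a forest whose paths have positive width, and let $P$ have the given profile. By Theorem 1 the components are independent, so we may assume that $G$ is a tree. Theorem 1 and the chain rule show that $P$ factors according to $G$. It is anchored because it is strictly positive.

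By the factorization, each conditional table of an edge $uv$ is its marginal table with rows and columns rescaled by positive numbers. Thus $\rho(u,v)=r(uv)$ and $\delta(u\to v)=d(u)-r(uv)$. The right side of Eq. 3 is then the width of the path. By Theorem 3, the ends of a path are dependent given any set that avoids it, so $G$ is perfect.

For (b), suppose the condition holds, and let $x$ and $y$ be joined by a path that avoids $Z$. Let $H$ be their component in $G-Z$. Given $Z$, the variables of $H$ are normal with concentration matrix $K_{HH}$. Theorem 4, applied with a dominant spanning tree of $H$, shows that the conditional covariance of $x$ and $y$ is nonzero. So $G$ is perfect.

Conversely, let $H$ be a connected induced subgraph with no dominant spanning tree. Theorem 6 gives a concentration matrix on $H$ under which some pair $x,y$ is independent. Extend it to $G$ with arbitrary blocks of the prescribed ranks and with diagonal blocks $tI$ outside $H$. The extension is positive definite for large $t$. It satisfies $x\perp_P y\mid V\setminus H$, although $x$ and $y$ are connected in $H$. $\square$

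When $d\equiv1$, every path has width one and both conditions say that $G$ is a forest. This is the theorem of Becker, Geiger and Meek (2000), together with its converse. If only the numbers of values are prescribed, part (a) shows that perfectness is guaranteed exactly for forests whose vertices of degree at least two are binary. Necessity follows by taking $r\equiv1$.

Part (a) also covers every tree of $q$-valued variables with nonsingular edge tables. An example is the three-state Potts model, whose edge matrix has a positive entry $\theta\ne1$ on the diagonal and ones elsewhere. No ordering of the values makes this matrix totally positive, since each pair of rows would require a different column to be the middle one. Singular tables are allowed as well: a chain of three four-valued variables with tables of rank three has width $2+2-3=1$.

Part (b) goes beyond trees. A triangle of bivariate normal vectors with edge ranks $2,2,1$ is always perfect, while ranks $2,2,2$ admit a counterexample. For an example with many cycles, take any number of triangles that share one vertex, with $d\equiv3$, rank three on the edges at the shared vertex, and rank one on the others. Paths in the central star have width three and load at most two. A connected induced subgraph that omits the center has at most one edge. So this profile forces perfectness.

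On trees, Theorem 3 also lets us go beyond the two classes and weaken strict positivity.

**Theorem 8** *Let $P$ be a distribution on standard Borel spaces that factors according to a tree $T$.*

*(a) If $P$ is anchored and every path has an index $m$ with $\rho(v_{m-1},v_m)>\Delta_m$, then $T$ is a perfect representation of $P$. In particular, $T$ is perfect if $P$ is anchored, adjacent variables are dependent, and $\delta(u\to v)=0$ for every nonleaf $u$ and every neighbor $v$ of $u$.*

*(b) Suppose there are at least three variables, all binary and nonconstant, with zero probabilities allowed. Then $T$ is perfect if and only if $0<|\operatorname{corr}(u,v)|<1$ for every edge $uv$.*

**Proof:** In (a), factorization shows that separation implies independence, and Theorem 3 gives the converse. In the special case, every $\Delta_m$ is zero.

In (b), suppose the inequalities hold. Each edge table is nonsingular, so all defects vanish. Each table also has at most one zero, because two zeros would give a constant variable or a correlation of $\pm1$. So $P$ is anchored and (a) applies.

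Conversely, zero correlation on an edge makes its ends independent. If an edge $uv$ has correlation $\pm1$, then each end is a function of the other. One end, say $u$, has another neighbor $z$, and $u\perp_P z\mid v$ holds although $u$ and $z$ are adjacent. $\square$

For example, suppose the variables range over open subsets of $\mathbb R^p$, and each edge marginal has a positive density $a(\mathbf u)b(\mathbf v)\exp(\mathbf u^{\top}\Theta\mathbf v)$ with $\Theta$ nonsingular. Uniqueness of Laplace transforms gives zero defects. The tree is therefore perfect whatever the functions $a$ and $b$ are.

The condition in Theorem 7(a) involves only one inequality for each pair of vertices. The condition in Theorem 7(b) may refer to exponentially many subgraphs, but few of them need to be examined.

**Theorem 9** *Whether a profile forces perfectness in the normal class can be decided in polynomial time.*

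**Proof:** By Eq. 2, each chord of a dominant tree has smaller rank than every edge of its span. A dominant tree is thus the unique spanning tree of maximum total rank, and any one graph can be tested for such a tree in polynomial time. Also, if the restriction of a dominant tree to a vertex set $U$ is connected, then it is dominant in the subgraph induced by $U$.

Treat the components of $G$ separately, so assume that $G$ is connected. Test $G$, and let $T$ be its dominant tree. Then test every connected subgraph of $G$ induced by

1. the vertices of a path of $T$, possibly a single vertex, together with two more vertices, or
2. the union of two components of $T-Y$, where $|Y|\le3$.

There are polynomially many tests. If one fails, the profile does not force perfectness. Suppose all succeed. We show in three steps that every connected induced subgraph has a dominant tree. Below, chords and spans refer to $T$, and $T[U]$ is the restriction of $T$ to $U$.

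First, no dominant tree of a subgraph contains two chords. Otherwise it contains a path whose first and last edges are distinct chords $e$ and $e'$. If $b$ is the second vertex of this path, its width is at most $r(e)+r(e')-d(b)$. The span of $e$ has an edge $g$ at $b$, and some path $\pi$ of $T$ contains both $g$ and an edge of the span of $e'$. Hence
$$r(e)+r(e')\le\ell(\pi)<w(\pi)\le r(g)\le d(b).$$
The first path therefore has negative width, contradicting dominance.

Second, if $U$ is connected in $G$, then $T[U]$ has at most two components. Otherwise one component is joined by chords $ab$ and $a'b'$ to two other distinct components, with $b$ and $b'$ in the first. The path of $T$ from $b$ to $b'$, together with $a$ and $a'$, induces a connected subgraph of the first tested kind. The restriction of $T$ to it has three components, so each of its spanning trees contains at least two chords. This contradicts the first step.

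Third, let $U$ be connected in $G$. If $T[U]$ is connected, it is dominant. Otherwise let $U_1,U_2$ be its components. Choose $z\notin U$ on the path of $T$ between them, and let $F_1,F_2$ be the components of $T-z$ that contain them.

If distinct vertices $a,a'$ of $F_2$ both have neighbors in $F_1$, the second step applied to $F_1\cup\{a,a'\}$ shows that they are adjacent in $T$. Since $T$ has no triangle, at most two vertices of $F_2$ have neighbors in $F_1$. At least one of them lies in $U$. The same holds with $F_1$ and $F_2$ exchanged.

Let $Y$ consist of $z$ and those ends of edges between $F_1$ and $F_2$ that lie outside $U$. Then $|Y|\le3$. Let $U'$ be the union of the two components of $T-Y$ that contain $U_1$ and $U_2$. It induces a connected subgraph of the second tested kind. By the first step, its dominant tree consists of $T[U']$ and one chord between the two components. Both ends of that chord lie in $U$. The restriction of this tree to $U$ is therefore connected, and hence dominant. $\square$

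## 5 Discussion

Becker, Geiger and Meek (2000) proved their theorem by logical deduction from a transitivity property of conditional independence. Our proofs count how many dimensions of dependence survive along a path. For finite tables the count is Sylvester's rank inequality. The use of completeness to transfer independence goes back to Basu (1955). The proof of Theorem 4 is a block version of the zero forcing argument for bounding the nullity of a matrix (AIM Minimum Rank Work Group, 2008; Barioli et al., 2010).

The practical consequence is that perfectness can be certified from one rank for each edge, without examining the exponentially many conditioning sets. By Theorem 7, no test that sees only the profile can certify more in either class. A profile that fails the test may still contain perfect distributions, and recognizing them requires further information, such as the signs used in total positivity.

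Two questions remain open. We do not have a structural description of the graphs that support at least one profile forcing perfectness in the normal class. We also do not have a classification for networks with cycles that mix discrete and normal variables, where the two parts of Theorem 7 suggest different answers.
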